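# BALA: Skipping Uploads Makes Distributed Adam Converge Faster

Claude

*Autonomous unpublished manuscript*

**Abstract.** In lazily aggregated methods such as CADA, a worker either uploads its fresh stochastic gradient or stays silent, in which case the server reuses the old one. Existing analyses aim to show that silence does not slow the server down. We show that silence can speed it up. We give a local upload rule under which the unmodified CADA server, receiving only raw stochastic gradients, converges on smooth nonconvex problems of fixed dimension at the rate $\tilde O(K^{-2/3})$. With full communication, the same server cannot beat $K^{-1/2}$ with any constant stepsize. We also determine how much any upload rule can gain. For a fixed number of workers in dimension $p$, the optimal number of iterations to reach a small gradient norm $\varepsilon$ scales as $\sqrt p\,\varepsilon^{-3}$, up to logarithms. The lower bound holds even for rules that know all future samples, and both bounds extend to arbitrary noise spectra.

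## 1 Introduction

Consider a server and $M$ workers that solve

$$
\min_{\theta\in\mathbb R^p}\ \mathcal L(\theta)=\frac1M\sum_{m=1}^M\mathcal L_m(\theta),\qquad \mathcal L_m(\theta)=\mathbb E_{\xi\sim\Xi_m}[\ell(\theta;\xi)].\tag{1}
$$

The losses may be nonconvex, and the distributions $\Xi_m$ may be unrelated.

In the CADA method of Chen, Guo, Sun and Yin [1], worker $m$ receives $\theta^k$ and draws an independent sample $\xi_m^k\sim\Xi_m$. A *trigger* then decides whether it uploads $\nabla\ell(\theta^k;\xi_m^k)$. Everyone uploads at $k=0$. Let $(\hat\theta_m^k,\hat\xi_m^k)$ be the iterate and sample of the worker's latest upload. Starting from $h^0=\hat v^0=0$, the server computes

$$
\begin{aligned}
\nabla^k&=\frac1M\sum_m\nabla\ell(\hat\theta_m^k;\hat\xi_m^k),\qquad h^{k+1}=\beta_1h^k+(1-\beta_1)\nabla^k,\\
\hat v^{k+1}&=\max\{\hat v^k,\ \beta_2\hat v^k+(1-\beta_2)(\nabla^k)^2\},\\
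\theta^{k+1}&=\theta^k-\alpha P^{k+1}h^{k+1},\qquad P^k=\big(I+\operatorname{diag}(\hat v^k)/\epsilon_0\big)^{-1/2}.
\end{aligned}\tag{2}
$$

Here $\beta_1,\beta_2\in[0,1)$, and a factor $\epsilon_0^{-1/2}$ has been absorbed into the constant stepsize $\alpha$. As in [1], performance is measured by

$$
\mathcal G_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\mathcal L(\theta^k)\|^2 .
$$

The guarantee stated in [1] is $\mathcal G_K=O(K^{-1/2})$, the rate of full communication. Yet CADA's workers evaluate every sample at two iterates, which is the computation that gives variance-reduced methods the rate $K^{-2/3}$. They use the result only to decide whether to speak. This suggests our question:

*Can the decision to stay silent, by itself, pass variance reduction on to the server?*

### 1.1 Related work

Two lines of work are relevant.

#### 1.1.1 Adaptive communication

**Lazy aggregation.** LAG [2] introduced triggered reuse of exact gradients. LASG [3] and CADA [1] carried the idea to SGD and Adam, both with the stated nonconvex rate $K^{-1/2}$.

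**Other triggered methods.** Triggers have been combined with error feedback [4] and with decentralized updates [5, 6]. These works also aim to retain the rate of SGD. We know of no trigger shown to improve its exponent.

#### 1.1.2 Rates beyond SGD

**Variance reduction.** SPIDER [7] and STORM [8] reach $\tilde O(K^{-2/3})$, and this exponent is optimal in high dimension [9]. They change the vector along which the model moves. We use the STORM recursion, but its output never leaves the worker.

**Example ordering.** Lu, Meng and De Sa [10] showed that small partial sums of gradient errors give faster convergence, and our descent argument follows this principle. The closest earlier work is GraB [11], which obtains $\tilde O(K^{-2/3})$ by reordering a finite dataset over many passes. CD-GraB [12] balances differences of paired gradients across workers, and low-rank thinning [13] brings in the spectrum of the gradients. These methods balance toward the mean of the dataset and pay a term proportional to its size over $K$. They do not apply to (1), where the mean is unknown and each sample is seen once, in a prescribed order.

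**Online balancing.** Our rounding step is the self-balancing walk of Alweiss, Liu and Sawhney [14], and Lemma 4 adapts their covariance argument. Thinning a stream toward a known distribution is studied in [15].

**Lower bounds.** Bounds for specific algorithms are known for SGD [16] and for permutation-based SGD [17]. We borrow the standard device of using separate coordinates to exclude small and large stepsizes.

### 1.2 Our approach

A skip counts the old sample twice and the new sample not at all. It is therefore a binary control on the sum of the gradients that the server uses. In **Ba**lanced **L**azy **A**ggregation (**BALA**), each worker uses this control to steer the sum toward a private variance-reduced estimate. Our contributions are as follows.

**c1)** BALA attains $\mathcal G_K=\tilde O(K^{-2/3})$ in every fixed dimension, under arbitrary heterogeneity (Theorem 1). No gradient is ever more than one iteration old.

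**c2)** Under the same assumptions, full communication has $\mathcal G_K=\Omega(K^{-1/2})$ already in dimension two (Theorem 2).

**c3)** We prove a lower bound for all triggers (Theorem 3). For fixed $M$, it matches the leading term of BALA up to logarithms, for every dimension and noise spectrum.

If the messages may be changed, the workers can simply upload their STORM estimates. Our subject is what the trigger alone can achieve.

## 2 BALA: Balanced Lazy Aggregation

We first locate the part of the staleness error that a trigger can exploit, and then build the rule.

### 2.1 What threshold rules do not see

Fix a snapshot $\tilde\theta$, and let $\tilde\delta(\theta,\xi)=\nabla\ell(\theta;\xi)-\nabla\ell(\tilde\theta;\xi)$. Reusing an old gradient in place of the fresh one changes a worker's contribution by

$$
\big[\tilde\delta(\hat\theta,\hat\xi)-\tilde\delta(\theta^k,\xi^k)\big]+\big[\nabla\ell(\tilde\theta;\hat\xi)-\nabla\ell(\tilde\theta;\xi^k)\big].
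$$

CADA1 tests the first bracket, and CADA2 tests a similar same-sample difference. Both quantities vanish with the stepsize. The second bracket does not, and BALA uses it as its control.

The control needs a target. Tracking the sum of the fresh gradients would only reproduce full communication, so the target must be more accurate than the samples being selected. Such a target may lie outside their convex hull, and the rule has to remain stable in that case.

### 2.2 Algorithm development of BALA

Split $K=NB$ iterations into $N\ge2$ epochs $I_r=\{rB,\dots,(r+1)B-1\}$ of even length $B$. Define snapshots $\tilde\theta_r=\theta^{rB}$ and $\tilde\theta_{-1}=\theta^0$. During epoch $r$, worker $m$ uses all its samples, uploaded or not, to compute

$$
\mu_m^r=(1-a_r)\mu_m^{r-1}+\frac1B\sum_{k\in I_r}\Big[\nabla\ell(\tilde\theta_r;\xi_m^k)-(1-a_r)\nabla\ell(\tilde\theta_{r-1};\xi_m^k)\Big],\tag{3}
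$$

where $a_r=\max\{1/(r+1),1/B\}$ and $\mu_m^{-1}=0$.

Let $\sigma$ bound the stochastic gradients, let $\phi$ be the projection of $\mathbb R$ onto $[-\frac12,\frac12]$, and set

$$
\Lambda=\log(pMK),\qquad \lambda=\frac1{600\,\sigma^2\Lambda}.
$$

**Algorithm 1 (BALA at worker $m$).** In epoch $0$, always upload. In each epoch $r\ge1$, set $u_0=z_0=0$. For $j=0,\dots,B/2-1$ and $k=rB+2j$, do the following.

1. At iteration $k$, upload. Compute $g_j=\nabla\ell(\tilde\theta_{r-1};\xi_m^k)$.
2. At iteration $k+1$, compute $g_j'=\nabla\ell(\tilde\theta_{r-1};\xi_m^{k+1})$ and
$$d_j=\tfrac12(g_j-g_j'),\qquad w_j=-\phi(\lambda\langle u_j,d_j\rangle).$$
3. With a private coin, draw $\eta_j\in\{-1,1\}$ with mean $w_j-\phi(\lambda\langle z_j,d_j\rangle)$. Stay silent if $\eta_j=1$, and upload otherwise.
4. Update
$$u_{j+1}=u_j+\tfrac12(3g_j+g_j')+w_jd_j-2\mu_m^{r-1},\qquad z_{j+1}=z_j+(\eta_j-w_j)d_j .$$

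**The rationale of BALA.** Evaluated at $\tilde\theta_{r-1}$, the two gradients that the server uses sum to $2g_j$ after a skip and to $g_j+g_j'$ otherwise. In both cases the sum is $\frac12(3g_j+g_j')+\eta_jd_j$. Hence

$$
u_j+z_j=\sum_{k=rB}^{rB+2j-1}\big[\nabla\ell(\tilde\theta_{r-1};\hat\xi_m^k)-\mu_m^{r-1}\big].\tag{4}
$$

The accumulator $u$ steers with fractional decisions $w_j$, and $z$ rounds them to signs. Keeping the two apart makes the update of $u$ nonexpansive. An error in the target is then never amplified, even if the control saturates.

**Computational and memory cost.** A worker evaluates at most three gradients per iteration, against two in CADA. It stores a constant number of vectors and needs no information beyond the broadcast iterates.

## 3 Convergence Analysis of BALA

**Assumption 1.** Every $\nabla\ell(\cdot\,;\xi)$ is $L$-Lipschitz, and $\mathcal L(\theta^0)-\inf\mathcal L\le\Delta$.

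**Assumption 2.** The samples are independent, and $\|\nabla\ell(\theta;\xi)\|\le\sigma$.

**Assumption 3.** For given numbers $1=s_1\ge\dots\ge s_p\ge0$ and all $m,\theta$, the $i$th largest eigenvalue of $\operatorname{Cov}_{\xi\sim\Xi_m}(\nabla\ell(\theta;\xi))$ is at most $\sigma^2s_i$.

Smoothness of each sample is used in [1] to motivate the triggers, although the theorems there ask only that $\mathcal L$ be smooth. Assumption 3 imposes nothing when all $s_i=1$. It enters through the effective dimension

$$
p_{\rm eff}(B)=\min\Big\{B,\ \sum_{i=1}^p\min\{1,Bs_i\}\Big\}.
$$

Note that $1\le p_{\rm eff}(B)\le p$ for $B\ge1$, and that $p_{\rm eff}(B)/B$ is nonincreasing.

About the preconditioner, we use only that $P^k$ is diagonal, is determined by $\nabla^0,\dots,\nabla^{k-1}$, and satisfies

$$
I=P^0\succeq P^1\succeq\dots\succeq I/\kappa,\qquad \|I-P^k\|_F^2\le\chi .\tag{5}
$$

For (2), and also for AMSGrad, this holds with $\kappa=\sqrt{1+\sigma^2/\epsilon_0}$ and $\chi=p$. For SGD with or without momentum, including the LASG server, it holds with $\kappa=1$ and $\chi=0$. All our results cover all these servers. Constants $c,C$, and those hidden in $\lesssim$, depend only on $\beta_1$ and $\kappa$.

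### 3.1 Key steps of the analysis

Assumptions 1–3 are in force throughout. For random vectors $X=(X_r)_{r<N}$, write $\|X\|_{\rm rms}^2=\frac1N\sum_r\mathbb E\|X_r\|^2$. Define

$$
\omega=\max_{0\le t\le B}\big\|(\theta^{rB+t}-\tilde\theta_r)_r\big\|_{\rm rms},\qquad
Q=\frac{\sigma^2}{B^2}\Big(1+\frac{\Lambda\,p_{\rm eff}(B)}M\Big)+\frac{\sigma^2(\chi+\Lambda^2)}K .
$$

Thus $\omega$ measures the movement of the model within an epoch, and $Q$ will be the noise floor. The three lemmas below hold for every stepsize. The first concerns the target.

**Lemma 1.** The errors $b_m^r=\mu_m^r-\nabla\mathcal L_m(\tilde\theta_r)$ satisfy

$$
\|b_m\|_{\rm rms}^2\lesssim\frac{\sigma^2}{B^2}+\frac{\sigma^2\Lambda}K+L^2\omega^2,\qquad
\mathbb E\max_{r<N}\|b_m^r\|^2\lesssim\frac{\sigma^2}B+\frac NB\Big(\frac{\sigma^2}{B^2}+L^2\omega^2\Big).
$$

The next lemma transfers this accuracy to the samples that the server uses. For $0\le t\le B$, let

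$$
Z_{r,t}=\frac1M\sum_m\sum_{k=rB}^{rB+t-1}\big[\nabla\ell(\tilde\theta_{r-1};\hat\xi_m^k)-\nabla\mathcal L_m(\tilde\theta_{r-1})\big].
$$

**Lemma 2.** If $B\ge\chi$, then

$$
\max_t\|Z_{\cdot,t}\|_{\rm rms}^2+\frac\chi N\,\mathbb E\max_{r,t}\|Z_{r,t}\|_\infty^2\lesssim B^2(Q+L^2\omega^2).
$$

With full communication, $\mathbb E\|Z_{r,B}\|^2/B^2$ decays like $1/B$. In fixed dimension, Lemma 2 replaces this by $1/B^2$, up to a logarithm and terms that we can absorb. The last lemma shows that momentum and preconditioning preserve the gain.

**Lemma 3.** Let $R_{r,t}=\sum_{k=rB}^{rB+t-1}P^{k+1}\big(h^{k+1}-\nabla\mathcal L(\tilde\theta_r)\big)$. If $B\ge\chi$, then

$$
\max_t\|R_{\cdot,t}\|_{\rm rms}\lesssim B\big(\sqrt Q+L\omega\big).
$$

### 3.2 Main convergence result

**Theorem 1 (BALA).** Let $B\ge\chi$ and $\alpha=c_0/(LB)$, where $c_0>0$ is a suitable constant depending only on $\beta_1$ and $\kappa$. Under Assumptions 1–3,

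$$
\mathcal G_K\lesssim\frac{L\Delta B}K+\frac{\sigma^2}{B^2}\Big(1+\frac{\Lambda\,p_{\rm eff}(B)}M\Big)+\frac{\sigma^2(\chi+\Lambda^2)}K .\tag{6}
$$

In particular, for all sufficiently large $K$, a suitable $B$ gives

$$
\mathcal G_K\lesssim\Big(1+\frac{p\Lambda}M\Big)^{1/3}\Big(\frac{L\Delta\sigma}K\Big)^{2/3}.\tag{7}
$$

## 4 Limits of Upload Triggers

The improvement in (7) is due to the skipped uploads: it disappears if every worker always uploads.

**Theorem 2 (full communication).** Fix $L,\Delta,\sigma,M$ and the server parameters other than $\alpha$. For every sufficiently large $K$, there is a problem with $p=2$ satisfying Assumptions 1–2 on which full communication gives

$$
\mathcal G_K\gtrsim\sqrt{\frac{L\Delta\sigma^2}{MK}}\qquad\text{for every }\alpha>0 .
$$

We now allow *any* trigger. It may be randomized and centrally coordinated, and it may know the problem and all future samples. For $\varepsilon\le\sigma$, let $B_\varepsilon$ be the unique positive solution of

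$$
\sigma^2p_{\rm eff}(B)=\varepsilon^2B^2 .
$$

It lies between $\sigma/\varepsilon$ and $\sigma^2/\varepsilon^2$.

**Theorem 3 (all triggers).** Let $p\ge2$ and $\varepsilon\le c\min\{\sigma/M,\sqrt{L\Delta}\}$.

(a) For every spectrum $(s_i)$, there is a problem satisfying Assumptions 1–3 on which, for every trigger and every $\alpha>0$,

$$
\mathcal G_K\le\varepsilon^2\quad\Longrightarrow\quad K\gtrsim\frac{B_\varepsilon}{M}\cdot\frac{L\Delta}{\varepsilon^2}.
$$

(b) If all $s_i=1$ and $p\ge CM$, there is such a problem on which $\mathcal G_K\le\varepsilon^2$ forces the total number $U$ of uploads to satisfy $\mathbb EU\gtrsim B_\varepsilon L\Delta/\varepsilon^2$, however large $K$ is.

Both problems have convex losses and identically distributed workers.

**Corollary 1 (optimal complexity).** Fix $M$. In the setting of Theorem 3, suppose that $\chi\le B_\varepsilon$ and $(1+\chi)\sigma^2\le B_\varepsilon L\Delta$. Then the worst-case number of iterations needed for $\mathcal G_K\le\varepsilon^2$, with the best trigger and constant stepsize, is

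$$
\tilde\Theta\big(B_\varepsilon L\Delta/\varepsilon^2\big),
$$

and BALA attains it.

The two extra conditions hold for all small $\varepsilon$. For the SGD server they do not involve $p$. Three cases are worth recording.

| Noise | $B_\varepsilon$ | Dependence of the complexity on $\varepsilon$ |
|---|---|---|
| Arbitrary, $p\le\sigma^2/\varepsilon^2$ | $\sqrt p\,\sigma/\varepsilon$ | $\varepsilon^{-3}$ |
| $s_i=i^{-a}$ with $a>1$, and $p\ge(\sigma/\varepsilon)^{2/(2a-1)}$ | $\Theta_a\big((\sigma/\varepsilon)^{2a/(2a-1)}\big)$ | $\varepsilon^{-3-1/(2a-1)}$ |
| Arbitrary, $p\ge\sigma^2/\varepsilon^2$ | $\sigma^2/\varepsilon^2$ | $\varepsilon^{-4}$ |

Silence thus delivers the full variance-reduced exponent in fixed dimension, and none of the gain for unstructured noise in high dimension. For the SGD server, every summable power law gives a strict gain, with only logarithmic dependence on $p$. Since BALA makes at most $MK$ uploads, its upload count is also optimal up to logarithms when Corollary 1 and Theorem 3(b) both apply.

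## 5 Conclusions

Choosing when to skip an upload is enough to improve the nonconvex rate of distributed Adam or SGD from $K^{-1/2}$ to $\tilde O(K^{-2/3})$. The effective dimension of the noise determines how much of this gain is available at a given accuracy.

Our bounds leave logarithmic gaps, and they do not match in $M$. For arbitrary noise, fixed $p\ge M$ and small $\varepsilon$, that gap is $\sqrt M$. BALA's workers decide separately, whereas Theorem 3 lets them coordinate. The lower bounds concern constant stepsizes and the criterion $\mathcal G_K$, as in the nonconvex theorem of [1]. We have not tested BALA numerically.

---

# Supplementary materials

Let $\mathcal F_r$ be generated by all samples and coins before iteration $rB$. We use the following consequences of (2) and Assumption 2:

$$
\|h^k\|\le\sigma,\qquad h^{k+1}=\nabla^k-\frac{\beta_1}{1-\beta_1}(h^{k+1}-h^k).\tag{8}
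$$

## A Supporting Lemma

Fix a worker $m$ and an epoch $r\ge1$. In this section, everything is conditional on $\mathcal F_r$. The vectors $g_0,g_0',g_1,\dots$ are then i.i.d., with mean $\bar g=\nabla\mathcal L_m(\tilde\theta_{r-1})$ and some covariance $\Sigma$.

Put $\psi_j=\frac12(3g_j+g_j')-2\bar g$ and $S=\Sigma/2$. Then

$$
\|d_j\|\le\sigma,\quad\|\psi_j\|\le4\sigma,\quad\mathbb E\psi_j=0,\quad\mathbb E\,d_jd_j^\top=S,\quad\mathbb E\,\psi_j\psi_j^\top=5S .
$$

Let $\nu_j$ be $\eta_j$ minus its conditional mean given the past and $(g_j,g_j')$. With $T_j=I-\lambda d_jd_j^\top$, define two linear walks started at zero:

$$
u^\circ_{j+1}=T_ju^\circ_j+\psi_j,\qquad z^\circ_{j+1}=T_jz^\circ_j+\nu_jd_j .
$$

The pair $(g_j,g_j')$ is independent of $(u_j^\circ,z_j^\circ)$. Since $\lambda\sigma^2\le1$, we have $T_j^2\preceq T_j\preceq I$.

**Lemma 4.** Let $x$ be either $u^\circ$ or $z^\circ$, and let $j\le B/2$.

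(a) $\mathbb Ex_j=0$ and $\mathbb E\|x_j\|^2\le5p_{\rm eff}(B)/\lambda$.

(b) If $y$ is independent of $x_j$ and $\|y\|\le\sigma$, then $\mathbb P\big(\lambda|\langle x_j,y\rangle|>\frac12\big)\le2e^{-3\Lambda}$.

*Proof.* (a) The means vanish because $\mathbb Ex_{j+1}=(I-\lambda S)\mathbb Ex_j$.

The additive term in each walk is uncorrelated with $T_jx_j$. For $u^\circ$, this holds because $x_j$ is centered and independent of the new pair. For $z^\circ$, it holds because $\nu_j$ is conditionally centered. The conditional variance of $\nu_j$ is at most one, so in both cases $X_j=\mathbb E\,x_jx_j^\top$ satisfies

$$
X_{j+1}\preceq\mathbb E[T_jX_jT_j]+5S .
$$

If $X_j\preceq5I/\lambda$, the right side is at most $(5/\lambda)(I-\lambda S)+5S=5I/\lambda$. Hence $X_j\preceq5I/\lambda$ for all $j$.

For a unit eigenvector $e$ of $S$ with eigenvalue $\varsigma$, we also have

$$
e^\top X_{j+1}e\le(1-2\lambda\varsigma)\,e^\top X_je+\lambda^2\,\mathbb E\big[\langle e,d_j\rangle^2d_j^\top X_jd_j\big]+5\varsigma\le e^\top X_je+10\varsigma .
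$$

Thus $e^\top X_je\le5\min\{1/\lambda,B\varsigma\}$. The $i$th eigenvalue of $S$ is at most $s_i/\lambda$, and $\operatorname{tr}S\le1/\lambda$. Summing over an eigenbasis proves (a).

(b) We show by induction that

$$
\mathbb E\,e^{\langle v,x_j\rangle}\le e^{12\|v\|^2/\lambda}\qquad\text{whenever }\|v\|\le\frac1{12\sigma}.\tag{9}
$$

Note that $\|T_jv\|^2\le\|v\|^2-\lambda\langle v,d_j\rangle^2$.

For $u^\circ$, condition on the new pair and apply (9) to $T_jv$. This gives

$$
\mathbb E\,e^{\langle v,x_{j+1}\rangle}\le e^{12\|v\|^2/\lambda}\,\mathbb E\,e^{V},\qquad V=\langle v,\psi_j\rangle-12\langle v,d_j\rangle^2 .
$$

We have $V\le1$ and $V^2\le2\langle v,\psi_j\rangle^2+2\langle v,d_j\rangle^2$. Therefore

$$
\mathbb E\,e^V\le1+\mathbb EV+\mathbb EV^2\le1+(-12+10+2)\,v^\top Sv=1 .
$$

For $z^\circ$, first integrate out the coin. By Hoeffding's lemma, this costs a factor of at most $e^{\langle v,d_j\rangle^2/2}$. Then condition on $d_j$ and apply (9) to $T_jv$, which supplies the factor $e^{-12\langle v,d_j\rangle^2}$. This proves (9).

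Finally, condition on $y$ and apply Markov's inequality with $v=\pm y/(48\sigma^2)$. Each tail has probability at most $\exp(-1/(192\lambda\sigma^2))\le e^{-3\Lambda}$. ∎

## B Proof of Lemma 1

Drop the index $m$. By (3), $b^r=(1-a_r)b^{r-1}+\zeta^r$, where $\zeta^r$ is the average in (3) minus its mean given $\mathcal F_r$. The $B$ summands are conditionally independent, and each has norm at most $a_r\sigma+L\|\tilde\theta_r-\tilde\theta_{r-1}\|$. Hence

$$
\mathbb E\|\zeta^r\|^2\le\frac{2\sigma^2}Ba_r^2+\frac{2L^2}B\,\mathbb E\|\tilde\theta_r-\tilde\theta_{r-1}\|^2,\tag{10}
$$

and $\mathbb E\|b^r\|^2=(1-a_r)^2\,\mathbb E\|b^{r-1}\|^2+\mathbb E\|\zeta^r\|^2$. This recursion is linear, so we treat the two terms of (10) separately.

Since $(1-a_r)a_{r-1}\le a_r$, induction shows that the first term contributes at most $2\sigma^2a_r/B$ to $\mathbb E\|b^r\|^2$. Moreover, $\sum_ra_r\le1+\log N+N/B$.

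Since $a_r\ge1/B$, the second term is multiplied by at most $B$ when we sum the recursion over $r$. It therefore contributes at most $2NL^2\omega^2$ to $\sum_r\mathbb E\|b^r\|^2$. Dividing by $N$ gives the first claim.

For the second claim, $b^r$ is a weighted sum of $\zeta^0,\dots,\zeta^r$ with nondecreasing weights in $[0,1]$. Summation by parts gives $\|b^r\|\le2\max_i\|\zeta^0+\dots+\zeta^i\|$. By Doob's inequality,

$$
\mathbb E\max_r\|b^r\|^2\le16\sum_r\mathbb E\|\zeta^r\|^2 .
$$

Now use (10) and $\sum_ra_r^2\le2+N/B^2$. ∎

## C Proof of Lemma 2

**A good event.** Apply Lemma 4(b) with $y=d_j$, and with $y$ equal to $\sigma$ times each coordinate vector. Take a union bound over workers, epochs $r\ge1$, indices $j$ and both walks. We obtain an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le4/K^2$ on which every walk satisfies

$$
\lambda|\langle x_j,d_j\rangle|\le\tfrac12\quad(j<B/2),\qquad\|x_j\|_\infty\le300\,\sigma\Lambda\quad(j\le B/2).
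$$

Since $\|Z_{r,t}\|\le2B\sigma$ always, $\mathcal E^c$ contributes at most $16\sigma^2$ to each second moment below.

**Comparison with the linear walks.** Fix $m$ and $r\ge1$. Let $b=b_m^{r-1}$ and $F_j(x)=x-\phi(\lambda\langle x,d_j\rangle)d_j$. Algorithm 1 reads

$$
u_{j+1}=F_j(u_j)+\psi_j-2b,\qquad z_{j+1}=F_j(z_j)+\nu_jd_j .
$$

On $\mathcal E$, the maps $F_j$ and $T_j$ agree at $u_j^\circ$ and at $z_j^\circ$. In particular, $z_j=z_j^\circ$.

For any $x,x'$, we have $F_j(x)-F_j(x')=(I-\vartheta\lambda d_jd_j^\top)(x-x')$ for some $\vartheta\in[0,1]$. So $F_j$ is nonexpansive, and $\|u_j-u_j^\circ\|\le2j\|b\|$ on $\mathcal E$.

Let $\bar x_{r,j}$ be the average of $u_j^\circ+z_j^\circ$ over the workers. By (4), on $\mathcal E$,

$$
\big\|Z_{r,t}-\bar x_{r,\lfloor t/2\rfloor}\big\|\le2\sigma+\frac{2B}M\sum_m\|b_m^{r-1}\|.\tag{11}
$$

The term $2\sigma$ covers the unpaired iteration when $t$ is odd.

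**Second moments.** Given $\mathcal F_r$, a worker's walks depend only on its own samples and coins. They are therefore independent across workers, and Lemma 4(a) gives $\mathbb E\|\bar x_{r,j}\|^2\lesssim\sigma^2\Lambda p_{\rm eff}(B)/M$.

In epoch $0$, the sequence $Z_{0,t}$ is a martingale, so $\mathbb E\max_t\|Z_{0,t}\|^2\le4B\sigma^2$. Together with (11) and Lemma 1, this gives

$$
\|Z_{\cdot,t}\|_{\rm rms}^2\lesssim\frac{B\sigma^2}N+\sigma^2+\frac{\sigma^2\Lambda p_{\rm eff}(B)}M+\frac{B^2}M\sum_m\|b_m\|_{\rm rms}^2\lesssim B^2(Q+L^2\omega^2).
$$

The coordinate bound on $\mathcal E$ and the second part of Lemma 1 give, in the same way,

$$
\mathbb E\max_{r,t}\|Z_{r,t}\|_\infty^2\lesssim\sigma^2\Lambda^2+B\sigma^2+NB\Big(\frac{\sigma^2}{B^2}+L^2\omega^2\Big).
$$

Multiply by $\chi/N$, and use $\chi\le B$ and $K=NB$. ∎

## D Proof of Lemma 3

Put $Z'_{r,t}=Z_{r,t}-\frac{\beta_1}{1-\beta_1}(h^{rB+t}-h^{rB})$. Since $\|Z'_{r,t}-Z_{r,t}\|\lesssim\sigma$ and $(1+\chi/N)\sigma^2\le B^2Q$, Lemma 2 also holds for $Z'$.

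For $k=rB+i$, identity (8) gives

$$
h^{k+1}-\nabla\mathcal L(\tilde\theta_r)=Z'_{r,i+1}-Z'_{r,i}+\rho_{r,i},
$$

where

$$
\rho_{r,i}=\frac1M\sum_m\big[\nabla\ell(\hat\theta_m^k;\hat\xi_m^k)-\nabla\ell(\tilde\theta_{r-1};\hat\xi_m^k)\big]+\nabla\mathcal L(\tilde\theta_{r-1})-\nabla\mathcal L(\tilde\theta_r).
$$

Each $\hat\theta_m^k$ is either $\theta^k$ or $\theta^{k'}$, where $k'=rB+2\lfloor i/2\rfloor$. By Assumption 1,

$$
\|\rho_{r,i}\|\le L\big(\|\theta^k-\tilde\theta_r\|+\|\theta^{k'}-\tilde\theta_r\|+2\|\tilde\theta_r-\tilde\theta_{r-1}\|\big),
$$

so $\|\rho_{\cdot,i}\|_{\rm rms}\le4L\omega$. Summation by parts, with $Z'_{r,0}=0$, yields

$$
R_{r,t}=P^{rB+t}Z'_{r,t}+\sum_{i<t}\big(P^{rB+i}-P^{rB+i+1}\big)Z'_{r,i}+\sum_{i<t}P^{rB+i+1}\rho_{r,i}.
$$

The matrices are diagonal and nonincreasing, so the middle term has norm at most

$$
\|P^{rB}-P^{(r+1)B}\|_F\ \max_{r',i}\|Z'_{r',i}\|_\infty .
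$$

Monotonicity also gives $\sum_r\|P^{rB}-P^{(r+1)B}\|_F^2\le\|I-P^K\|_F^2\le\chi$. Therefore

$$
\|R_{\cdot,t}\|_{\rm rms}\le\|Z'_{\cdot,t}\|_{\rm rms}+\Big(\frac\chi N\,\mathbb E\max_{r,i}\|Z'_{r,i}\|_\infty^2\Big)^{1/2}+4BL\omega .
$$

Lemma 2 completes the proof. ∎

## E Proof of Theorem 1

Let $\mathsf G=\|(\nabla\mathcal L(\tilde\theta_r))_r\|_{\rm rms}$ and $\mathsf R=\max_t\|R_{\cdot,t}\|_{\rm rms}/B$. Both are finite by Assumption 2. The server update gives

$$
\theta^{rB+t}-\tilde\theta_r=-\alpha\sum_{i<t}P^{rB+i+1}\nabla\mathcal L(\tilde\theta_r)-\alpha R_{r,t},\tag{12}
$$

and hence $L\omega\le c_0(\mathsf G+\mathsf R)$.

Lemma 3 says that $\mathsf R\le C_1(\sqrt Q+L\omega)$, with $C_1\ge1$ independent of $c_0$. Choosing $c_0=1/(8\kappa C_1)$ gives

$$
\mathsf R\le2C_1\sqrt Q+\frac{\mathsf G}{4\kappa}.\tag{13}
$$

By smoothness, (5) and (12),

$$
\mathcal L(\tilde\theta_{r+1})\le\mathcal L(\tilde\theta_r)-\frac{\alpha B}\kappa\|\nabla\mathcal L(\tilde\theta_r)\|^2+\alpha\|\nabla\mathcal L(\tilde\theta_r)\|\,\|R_{r,B}\|+\frac L2\|\tilde\theta_{r+1}-\tilde\theta_r\|^2 .
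$$

Take expectations, average over $r$, and divide by $\alpha B=c_0/L$. The Cauchy–Schwarz inequality and then (13) give

$$
\frac{\mathsf G^2}\kappa\le\frac{L\Delta}{c_0N}+\mathsf G\mathsf R+c_0(\mathsf G^2+\mathsf R^2)\le\frac{L\Delta}{c_0N}+\frac{\mathsf G^2}{2\kappa}+2C_1\mathsf G\sqrt Q+CQ .
$$

Thus $\mathsf G^2\lesssim L\Delta/N+Q$. Since $\mathcal G_K\le(\mathsf G+L\omega)^2\lesssim\mathsf G^2+Q$, we obtain (6).

For (7), use $p_{\rm eff}\le p$ and take an even $B$ of order $\big(K\sigma^2(1+p\Lambda/M)/(L\Delta)\big)^{1/3}$. For large $K$, we have $\chi\le B\le K/2$, and the last term of (6) is of lower order. If $B$ does not divide $K$, round the horizon up to the next multiple, which costs a constant factor. ∎

## F Proof of Theorem 2

Let $H_\gamma$ be the Huber function with $H_\gamma(0)=0$ whose derivative at $x$ is the projection of $Lx$ onto $[-\gamma,\gamma]$. Both lower bounds use the following fact to exclude small stepsizes.

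**Fact 1.** Suppose a coordinate enters every loss only through $H_\gamma$ and starts at $\Delta/\gamma$, where $L\Delta\ge2\gamma^2$. If $K\alpha\le\Delta/(2\gamma^2)$, then $\mathcal G_K\ge\gamma^2$ for every trigger.

Indeed, the coordinate moves by at most $\alpha\gamma$ per iteration, so it stays at or above $\Delta/(2\gamma)\ge\gamma/L$. Its initial loss is at most $\Delta$.

Now take $\gamma=c_2\big(L\Delta\sigma^2/(MK)\big)^{1/4}$, with $c_2$ to be chosen. Let $\xi$ be a uniform sign, and set

$$
\ell(\theta;\xi)=H_\gamma(\theta_1)+\tfrac\sigma2\xi\theta_1+H_\gamma(\theta_2),\qquad\theta^0=(0,\Delta/\gamma).
$$

The assumptions hold for large $K$. By Fact 1, we may suppose that $\alpha>\Delta/(2K\gamma^2)$.

Let $\tau=\lfloor\sigma^2/(256\kappa^2M\gamma^2)\rfloor$, which grows like $\sqrt K$, and let $A=\frac\sigma{4\kappa}\sqrt{\tau/M}$. Fix $k<K-\tau$. The sequence $P^j_{11}$ has total variation at most one. By (8) and summation by parts,

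$$
\Big|\frac{\theta_1^k-\theta_1^{k+\tau}}\alpha-Y\Big|\le\tau\gamma+C\sigma,\qquad Y=\frac\sigma{2M}\sum_{j=k}^{k+\tau-1}P^j_{11}\sum_m\xi_m^j .
$$

Since $\tau\gamma\le A/4$, the error bound is at most $A/2$ for large $K$.

The coefficients $P_{11}^j\in[1/\kappa,1]$ are predictable. Hence $\mathbb EY^2\ge4A^2$, and the Azuma–Hoeffding inequality gives $\mathbb EY^4\lesssim A^4$. By the Paley–Zygmund inequality, $|Y|\ge A$ with probability at least a constant. On that event,

$$
|\theta_1^k-\theta_1^{k+\tau}|\ge\frac{\alpha A}2\gtrsim\frac{\Delta\sigma^2}{MK\gamma^3}=\frac\gamma{c_2^4L}.
$$

For small $c_2$ this exceeds $2\gamma/L$, so one of the two iterates has gradient norm at least $\gamma$. Summing over $k<K-\tau$ gives $\mathcal G_K\gtrsim\gamma^2$. ∎

## G Proofs of Theorem 3 and Corollary 1

The idea is to make each noisy coordinate move at all times, so that it can be kept near its minimizer only by repeatedly uploading a rare sample.

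**The instance.** Let $q=\lceil40/(1-\beta_1)\rceil$ and $T=L\Delta/\varepsilon^2$. By the hypothesis on $\varepsilon$, we may assume $T\ge100\kappa q$. We will choose an integer $n\ge qM$ and weights $1\ge\pi_1\ge\dots\ge\pi_{p-1}\ge0$ such that

$$
\pi_i\le ns_i,\qquad W:=\sum_i\pi_i\le n,\qquad\varrho:=\frac{32\,n\varepsilon}{\sigma\sqrt W}\le1 .\tag{14}
$$

Divide $1,\dots,p-1$ into consecutive groups of size $n$, padding the last group with dummy indices. A sample picks one uniform index from each group, independently. Let $\xi_i\in\{0,1\}$ indicate that $i$ is picked. Set

$$
A_i=\frac\sigma8\sqrt{\pi_i},\qquad\gamma_i=2\varepsilon\sqrt{\pi_i/W}\quad(i<p),\qquad\gamma_p=\sqrt q\,\varepsilon,
$$

$$
\ell(\theta;\xi)=\sum_{i\le p}H_{\gamma_i}(\theta_i)+\sum_{i<p}A_i\Big(\xi_i-\frac1n\Big)\theta_i,\qquad\theta^0=(0,\dots,0,\Delta/\gamma_p).
$$

Assumption 1 is immediate.

For Assumption 2, the weight picked in any group after the first is at most the average weight of the preceding group. So $\sum_i\pi_i\xi_i\le1+W/n\le2$, and the gradient of the linear part has norm at most $\sqrt2\sigma/4$. The Huber part has squared gradient norm at most $(4+q)\varepsilon^2\le2n\varepsilon^2\le\sigma^2/512$.

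For Assumption 3, the covariance is dominated by the diagonal matrix with entries $A_i^2/n\le\sigma^2s_i$ for $i<p$, and zero for $i=p$.

Suppose now that $\mathcal G_K\le\varepsilon^2$. The term $k=0$ alone forces $K\ge q$. By Fact 1,

$$
\frac1{\alpha L}\le\frac{2qK}T.\tag{15}
$$

**Phases.** Fix $i<p$ with $\pi_i>0$. Put $f=A_i/(2n)$, so that $\gamma_i=\varrho f\le f$. Call $i$ *covered* at time $k$ if at least one of the held samples $\hat\xi_m^k$ picks $i$. However stale the gradients are,

$$
\nabla_i^k\le\gamma_i-2f\le-f\quad\text{if $i$ is uncovered},\qquad
\nabla_i^k\ge\frac{A_i}M-3f\ge f\quad\text{if $i$ is covered}.
$$

A *phase* is a maximal interval of iterations on which this status is constant. Let $J_i$ count the uploads whose sample picks $i$. Every covered phase starts with such an upload, so there are at most $1+2J_i$ phases.

**Time near the minimizer.** Consider a covered phase; the other case is symmetric. If $h_i^k\le f/2$, then $h_i^{k+1}-h_i^k\ge(1-\beta_1)f/2$. If $h_i^k\ge f/2$, then $h_i^{k+1}\ge f/2$. The phase therefore consists of three consecutive, possibly empty, stretches on which

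$$
h_i^{k+1}\le-f/2,\qquad|h_i^{k+1}|<f/2,\qquad h_i^{k+1}\ge f/2 .
$$

The middle stretch lasts at most $1+2/(1-\beta_1)$ iterations. In each outer stretch, $\theta_i$ moves monotonically by at least $\alpha f/(2\kappa)$ per iteration. It therefore lies in $(-\gamma_i/L,\gamma_i/L)$ at most $1+4\kappa\varrho/(\alpha L)$ times.

Let $N_i$ be the number of $k<K$ with $|\theta_i^k|<\gamma_i/L$. Using (15), on every sample path,

$$
N_i\le(1+2J_i)\Big(\frac q8+\frac{16\kappa q\varrho K}T\Big).\tag{16}
$$

**Counting uploads.** At all other times, $|\partial_i\mathcal L(\theta^k)|=\gamma_i$. Hence

$$
\varepsilon^2\ge\mathcal G_K\ge4\varepsilon^2\sum_{i<p}\frac{\pi_i}W\Big(1-\frac{\mathbb EN_i}K\Big).
$$

Put $J=\sum_{i<p}(\pi_i/W)\,\mathbb EJ_i$. Combining the last display with (16) gives

$$
\frac{3K}4\le(1+2J)\Big(\frac q8+\frac{16\kappa q\varrho K}T\Big).
$$

No trigger can upload a sample that was not drawn, so $J\le MK/n\le K/q$. Together with $K\ge q$, this gives $(1+2J)q/8\le3K/8$. Therefore $1+2J\ge3T/(128\kappa q\varrho)$. The right side exceeds $2$, so

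$$
J\gtrsim T/\varrho .\tag{17}
$$

**Part (a).** Take $n=\lfloor B_\varepsilon/2048\rfloor$. Since $B_\varepsilon\ge\sigma/\varepsilon$, the hypothesis on $\varepsilon$ ensures $n\ge qM$.

Because $p\ge2$, we have $\sum_{i<p}\min\{1,ns_i\}\ge p_{\rm eff}(n)/2$. Scale these summands down to obtain weights $\pi_i$ with $W=p_{\rm eff}(n)/2$. Since $p_{\rm eff}(B)/B$ is nonincreasing,

$$
\frac{\sigma^2W}{n^2}\ge\frac{\sigma^2p_{\rm eff}(B_\varepsilon)}{2nB_\varepsilon}=\frac{B_\varepsilon}{2n}\,\varepsilon^2\ge1024\,\varepsilon^2 .
$$

Thus (14) holds, and (17) gives $K\ge nJ/M\gtrsim B_\varepsilon T/M$.

**Part (b).** Take $n=\min\{p-1,\lfloor\sigma^2/(1024\varepsilon^2)\rfloor\}$, which is at least $qM$. Set $\pi_i=1$ for $i\le n$ and $\pi_i=0$ otherwise. Then $W=n$, and (14) holds.

Every sample picks exactly one index $i\le n$, so $\mathbb EU=nJ$. By (17),

$$
\mathbb EU\gtrsim\frac{\sqrt n\,\sigma}\varepsilon\,T\gtrsim\min\Big\{\frac{\sqrt p\,\sigma}\varepsilon,\frac{\sigma^2}{\varepsilon^2}\Big\}T=B_\varepsilon T .
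$$

This proves Theorem 3. ∎

**Corollary 1.** The lower bound is part (a). For the upper bound, let $B$ be the smallest even integer above $C\Lambda B_\varepsilon$, so that $B\ge\chi$. Since

$$
\frac{\sigma^2p_{\rm eff}(B)}{B^2}\le\frac{B_\varepsilon}B\,\varepsilon^2,
$$

the middle term of (6) contributes at most $\varepsilon^2/2$ when $C$ is large. The other two terms contribute at most $\varepsilon^2/2$ for some

$$
K=\tilde O\Big(\frac{B_\varepsilon L\Delta+(1+\chi)\sigma^2}{\varepsilon^2}\Big)=\tilde O\Big(\frac{B_\varepsilon L\Delta}{\varepsilon^2}\Big).
$$

This proves the corollary. ∎
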